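# Sparse Features with the Exact Law of Noisy PCA Features on Data with Bounded Residuals

Claude

*Autonomous unpublished manuscript*

## Abstract

A few columns of a data matrix can stand in for its top $k$ principal components in least-squares regression. We extend this to every predictor and every loss, provided that the data (or their PCA residuals) are bounded entrywise and the benchmark features carry some Gaussian noise. For any $A\in\mathbb R^{k\times d}$, we construct a random map that depends on a subset of the coordinates and whose value at each $x\in[-1,1]^d$ has *exactly* the law $N(Ax,I_k)$. For every $A$, the expected number of coordinates used is within a factor $5.25$ of the minimum, even among adaptive procedures. For PCA features with relative noise $\varepsilon$, an expected $O(\bar\Delta_k^2/\varepsilon^2+k\log^2 d)$ actual features suffice. Here $\bar\Delta_k$ is the ratio $\|X-X_k\|_F/\sigma_k(X)$ computed with each residual entry replaced by the largest magnitude in its column. The first term is optimal in the worst case, and the column maxima cannot be replaced by averages.

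## 1 Introduction

Principal components go back to Pearson and Hotelling, and today they are the input to classifiers, nearest-neighbor rules and neural networks. Evaluating them at one point generally requires all $d$ of its features. Boutsidis, Drineas and Magdon-Ismail [5] asked whether $k$ features built from a few actual features, selected without looking at the targets, can do nearly as well. They gave a positive answer for least squares. For a data matrix $X\in\mathbb R^{n\times d}$ and a target $y$, a set of $O(k\log(2k)(1+\Delta_k^2/\varepsilon^2))$ columns brings the in-sample error within $\varepsilon\|y\|$ of top-$k$ PCA regression, where
$$\Delta_k=\|X-X_k\|_F/\sigma_k(X).$$

The squared loss of a linear predictor depends on only two moments of the error in the features. A general predictor is sensitive to the whole distribution of this error, and the error caused by sampling columns is non-Gaussian and changes from point to point. We show that it can be turned into isotropic Gaussian noise, with the same law at every point, at little extra cost in sparsity.

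**Basic notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $M^+$ for the pseudo-inverse. The vector $g\sim N(0,I_k)$ is always independent of everything else. For $s\ge0$, let $G(s)=\Pr(|N(0,1)|\le s)$. This function is increasing and concave, and $0\le G(s)\le s$. The total variation distance between $N(a,I_k)$ and $N(-a,I_k)$ is $G(\|a\|)$.

**Noisy top-$k$ PCA features.** Let $V\in\mathbb R^{d\times k}$ hold the top $k$ right singular vectors of $X$, and let $v_1,\dots,v_d\in\mathbb R^k$ be its rows. Then $X_k=XVV^T$, and the PCA features of a point $x$ are $V^Tx$. Our benchmark is
$$V^Tx+\sqrt\lambda\,g,\qquad \lambda=\varepsilon^2\sigma_k^2(X)/n .\tag{1}$$
The noise in each feature is at most an $\varepsilon$ fraction of that feature's root mean square over the data. In least squares, such noise amounts to a ridge penalty [2].

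Given bounds $b_1,\dots,b_d\ge0$, define
$$\mathcal X=\{x\in\mathbb R^d:\ |(x-VV^Tx)_j|\le b_j\text{ for all }j\},\qquad T=\sum_j b_j^2 .$$
There is no bound on $V^Tx$ in this set. With $b_j=\max_i|(X-X_k)_{ij}|$, it contains every row of $X$. For this choice we put $\bar\Delta_k=\sqrt{nT}/\sigma_k(X)$, so that $T/\lambda=\bar\Delta_k^2/\varepsilon^2$. If no residual entry exceeds $C$ times the root mean square of its column, then $\Delta_k\le\bar\Delta_k\le C\Delta_k$.

**Problem formulation.** An *emulator* of $N(Ax,\lambda I_k)$ on a set $\mathcal D\subseteq\mathbb R^d$ is a random pair $(S,\Phi)$, drawn without seeing $x$, with two properties:

- $S\subseteq\{1,\dots,d\}$, and $\Phi:\mathcal D\to\mathbb R^k$ depends only on the coordinates in $S$.
- For every $x\in\mathcal D$, the law of $\Phi(x)$ is exactly $N(Ax,\lambda I_k)$.

We want $\mathbb E|S|$ to be small. Our lower bounds cover the wider class of *schemes*. A scheme is any randomized procedure that reads coordinates of $x$ adaptively and outputs a vector in $\mathbb R^k$.

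## 2 Our contributions

Let $a_1,\dots,a_d$ be the columns of $A\in\mathbb R^{k\times d}$. Call $p\in(0,1]^d$ *admissible* if
$$\sum_j(1/p_j-1)\,a_ja_j^T\preceq I_k .$$
Suppose each coordinate $j$ is kept independently with probability $p_j$ and rescaled by $1/p_j$. Admissibility says that the resulting estimate of $Ax$ has covariance at most $I_k$ throughout the cube. Define
$$\mathsf{Var}(A)=\inf_{p\text{ admissible}}\sum_jp_j,\qquad \mathsf{Inf}(A)=\sum_jG(\|a_j\|).$$
The first quantity is the cost of controlling the variance alone. It is the value of a semidefinite program, attained once zero columns are discarded. The second adds up the influences of single coordinates on the law $N(Ax,I_k)$. Together they determine the cost of exact emulation.

**Theorem 1** (Exact Sparse Features). *Let $p$ be admissible for $A$, and let $\gamma\in(0,1)$. Algorithm ESF-Select returns an emulator of $N(Ax,I_k)$ on $[-1,1]^d$ of the form*
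$$\Phi(x)=c+\sum_{j\in S}\psi_j(x_j)\,a_j,\qquad\text{with}\qquad \mathbb E|S|\le\frac{\sum_jp_j}{(1-\gamma)^2}+\frac{\mathsf{Inf}(A)}{\gamma}.$$
*On $\{\pm1\}^d$ the map is affine: $\Phi(x)=c+AWx$, where $W$ is a nonnegative diagonal matrix supported on $S$.*

For binary data, the features are therefore ordinary sampled and rescaled linear features, plus a random offset that does not depend on the data. Given $p$, the algorithm takes $O(dk^2+k^3)$ operations. Throughout, we use real arithmetic, and we count as one operation a Gaussian draw or a draw from the three-dimensional distribution of Section 4.1.

**Theorem 2** (Optimality for Every Matrix). *Let $R=\max\{\mathsf{Var}(A),\mathsf{Inf}(A)\}$. Define the cost of a scheme as the expected number of coordinates it reads when $x$ is uniform on $\{\pm1\}^d$.*

*(a) A scheme whose output has law $N(Ax,I_k)$ for every $x\in\{\pm1\}^d$ has cost at least $R$.*

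*(b) For every $0\le r<R$ there is a bounded loss $\ell(x,z)$, continuous in $z$, such that the output $Z$ of every scheme of cost at most $r$ satisfies $\mathbb E\,\ell(x,Z)>\mathbb E\,\ell(x,Ax+g)$ for uniform $x$.*

With $\gamma=1/3$ and the best $p$, Theorem 1 gives $\mathbb E|S|\le5.25R$. When either of $\mathsf{Var}(A)$ and $\mathsf{Inf}(A)$ dominates the other, letting $\gamma$ tend to $0$ or $1$ gives $(1+o(1))R$. Part (b) includes schemes designed with full knowledge of the loss.

Our third theorem treats unbounded data and pays only for the PCA residual.

**Theorem 3** (PCA Features). *Let $V\in\mathbb R^{d\times k}$ have orthonormal columns, and let $T,\lambda>0$.*

*(a) There is an emulator of $N(V^Tx,\lambda I_k)$ on all of $\mathcal X$ with*
$$\mathbb E|S|=O\big(T/\lambda+k\ln(2k)\ln(2d)\big).$$

*(b) Let $\gamma,\delta\in(0,1/2]$. An expected polynomial-time algorithm draws a polyhedron $\mathcal P$ and then, conditionally on $\mathcal P$, an emulator of $N(V^Tx,\lambda I_k)$ on $\mathcal P$. Each $x\in\mathcal X$ lies in $\mathcal P$ with probability at least $1-\delta$, and*
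$$\mathbb E|S|\le(1+\gamma)\,T/\lambda+O\big(\gamma^{-3}k\ln(2k)\ln(d/\delta)\big).$$
*Given $n$ points of $\mathcal X$, the algorithm can guarantee that all of them lie in $\mathcal P$, with the same bound for $\delta=1/(2n)$.*

The emulator in part (a) has a branch, taken with probability below $1/d$, for which we claim no running time.

**Corollary 4** (Every Predictor and Every Loss). *Let $X$ have rank greater than $k$ and rows $x_1,\dots,x_n$. Let $\lambda$ be as in (1), and let $\gamma\in(0,1/2]$. Without seeing any targets, one can draw in expected polynomial time a feature map $\Phi$ that uses, in expectation, at most*
$$(1+\gamma)\,\bar\Delta_k^2/\varepsilon^2+O\big(\gamma^{-3}k\ln(2k)\ln(2nd)\big)$$
*columns of $X$. For all fixed targets $y_i$, measurable predictors $f$ and nonnegative measurable losses $\ell$,*
$$\mathbb E\sum_i\ell\big(f(\Phi(x_i)),y_i\big)=\mathbb E\sum_i\ell\big(f(V^Tx_i+\sqrt\lambda g),y_i\big).$$

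This follows from Theorem 3(b) and linearity of expectation. A single draw of $S$ serves all rows. Refitting $f$ on the sparse features can only lower the left side. For example, if $\hat F$ has rows $\Phi(x_i)$ and $w^*=(XV)^+y$, then
$$\mathbb E\|y-\hat F\hat F^+y\|^2\le\|y-XVw^*\|^2+n\lambda\|w^*\|^2\le\|y-XVw^*\|^2+\varepsilon^2\|y\|^2,$$
which is a guarantee of the kind proved in [5].

Under Theorem 3(a), the identity also holds at every test point in $\mathcal X$. If each point receives an independent draw of that emulator, the entire data set has the law of the noisy PCA data set. Every learning algorithm then behaves identically on the two.

The next result shows what cannot be improved.

**Proposition 5.** *Let $d=km$, let the columns of $V$ be the normalized indicators of $k$ disjoint blocks of size $m$, and, in (a) and (b), let $b_j=\sqrt{T/d}$.*

*(a) If $d\ge T/\lambda$, every scheme that is exact on $\mathcal X$ reads at least $\max\{k,T/(5\lambda)\}$ coordinates in expectation at some point of $\mathcal X$.*

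*(b) Fix $k$, let $T/\lambda\to\infty$, and take $m=\lceil(T/\lambda)^2\rceil$. A scheme with total variation error $o(1)$, uniformly on $\mathcal X$, reads at least $(1-o(1))T/\lambda$ coordinates in expectation at some point of $\mathcal X$.*

*(c) If $m\ge2$, there is a matrix $X$ with top $k$ right singular vectors $V$ and $\Delta_k\le1$ such that, for $\varepsilon\le1$, every scheme that is exact on its rows reads at least $\sqrt{kd}/3$ coordinates in expectation at some row.*

## 3 Connections with prior work

Column selection for PCA has been studied for regression [5, 16, 20], for matrix reconstruction [4, 9], and for sparse linear encoders [15]. These results control Euclidean error, and the worst-case bounds need no entrywise assumption. Proposition 5(c) shows that $\Delta_k$ alone is not enough for our stronger conclusion.

Known tools give two baselines for our problem. The first is to estimate $V^Tx$ by sampling and then add noise. The direct argument needs an estimation error below $\delta\sqrt\lambda$ to reach total variation $\delta$. This takes on the order of $kT/(\lambda\delta^2)$ columns and is only approximate. The second applies when $|x_j|\le b_j$: simulate each noisy coordinate separately with a one-dimensional coupling, such as Wilson's [23]. This is exact, but for equal $b_j\le\sqrt\lambda$ it reads on the order of $\sqrt{dT/\lambda}$ coordinates. On the same box, Theorem 1 reads $O(T/\lambda+\sqrt{kT/\lambda})$ coordinates, whatever $d$ is.

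Kapralov, Potluru and Woodruff [10] and Dereziński [7] make fast sketches resemble Gaussian or sub-Gaussian ones in total variation. Stochastic gradient samplers can correct the covariance of subsampling noise [22], and exact minibatch methods such as [14] preserve a stationary distribution. Our problem is also related to Bernoulli factories [11]. We know of no earlier characterization of the number of coordinates needed to sample $N(Ax,I_k)$ exactly.

Our proofs borrow several ideas. The stopped Brownian weights are a Skorokhod embedding [19], and we combine them with a reflection coupling [13]. Eldan, Mikulincer and Zhai [8] use martingale embeddings to prove high-dimensional central limit theorems. Reis and Rothvoss [18] use Brownian weights for sparsification. Our barrier analysis adapts the online version, due to Cohen, Musco and Pachocki [6], of the method of [1]. The orthogonality argument for decision trees follows O'Donnell and Servedio [17], and the separation argument is Blackwell's [3].

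What makes these ideas fit together is that one stopping time embeds *all* possible values of a coordinate at once. The noise spent on a coordinate is then known even when the coordinate is never read.

## 4 Our algorithms

### 4.1 Brownian sampling and rescaling

Fix $h\in[1,\infty)$ and $t\in(0,\infty]$, and let $B$ be a standard Brownian motion started at $1$. Let $\tau$ be the smaller of $t$ and the first time at which $B\notin(0,h)$. Put $w=B_\tau$ and $\mu=\min_{s\le\tau}B_s$. From the triple $(\tau,w,\mu)$ define, for $y\in[-1,1]$,
$$\psi(y)=\begin{cases}y-1+w&\text{if }\mu>(1-y)/2,\\ -w&\text{otherwise.}\end{cases}$$
We write $(\tau,w,\psi)\sim\mathrm{Br}(h,t)$.

**Lemma 6.** *Let $(\tau,w,\psi)\sim\mathrm{Br}(h,t)$.*

*(a) $\psi(\pm1)=\pm w$. If $w=0$, then $\psi$ is identically zero.*

*(b) $0\le w\le h$, $\ \mathbb Ew=1$, $\ \mathbb E(w-1)^2=\mathbb E\tau\le h-1$, and $\Pr(w>0)\le 1/h+G(t^{-1/2})$.*

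*(c) If $t<\infty$, then $\mathbb E\exp\big(\mathrm i\beta(\psi(y)-y)+\beta^2\tau/2\big)=1$ for all $y\in[-1,1]$ and $\beta\in\mathbb R$.*

*Proof.* Part (a) follows from the definition, since $0\le\mu\le1$ and $\mu=0$ exactly when $w=0$.

For (b), the two identities follow by optional stopping. The exit time from $(0,h)$ has mean $h-1$, and the exit is at $h$ with probability $1/h$. If $w>0$, then either $B$ exits at $h$, or $B$ avoids $0$ up to time $t$. By the reflection principle, the latter event has probability $G(t^{-1/2})$.

For (c), let $\sigma$ be the first time at which $B=(1-y)/2$. Set $Y_s=y-1+B_s$ for $s<\sigma$, and $Y_s=-B_s$ for $s\ge\sigma$. The two formulas agree at time $\sigma$. Thus $Y$ is a Brownian motion started at $y$ and reflected at a stopping time, so it is a Brownian motion in the filtration of $B$. Moreover, $Y_\tau=\psi(y)$. Apply optional stopping at the bounded time $\tau$ to the martingale $\exp(\mathrm i\beta(Y_s-y)+\beta^2s/2)$. ∎

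### 4.2 A structural result

Suppose we draw $(\tau_j,w_j,\psi_j)\sim\mathrm{Br}(h_j,t_j)$ for $j=1,\dots,d$. The parameters may depend on the earlier draws, and we require $t_j<\infty$ whenever $a_j\ne0$. Let
$$Q=\sum_j\tau_ja_ja_j^T,\qquad W=\operatorname{diag}(w_j),\qquad S=\{j:w_j>0\}.$$

**Lemma 7** (Exactness). *Assume that $Q\preceq I_k$ almost surely. Given all the draws, let $c\sim N(0,I_k-Q)$, and put $\Phi(x)=c+\sum_{j\in S}\psi_j(x_j)a_j$. For every $x\in[-1,1]^d$:*

*(a) $\Phi(x)\sim N(Ax,I_k)$.*

*(b) $\mathbb EH\big(A(W-I_d)x\big)\le\mathbb EH(g)$ for every nonnegative convex function $H$.*

*Proof.* By Lemma 6(a), the sum defining $\Phi$ may be extended to all $j$. Fix $\theta\in\mathbb R^k$ and let $\beta_j=\theta^Ta_j$. Integrating out $c$ gives
$$\mathbb Ee^{\mathrm i\theta^T(\Phi(x)-Ax)}=e^{-\|\theta\|^2/2}\;\mathbb E\prod_{j=1}^d\exp\big(\mathrm i\beta_j(\psi_j(x_j)-x_j)+\beta_j^2\tau_j/2\big).$$
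Every partial product has modulus at most $e^{\theta^TQ\theta/2}\le e^{\|\theta\|^2/2}$. By Lemma 6(c), each factor has conditional mean $1$ given the earlier draws. (If $a_j=0$, the factor equals $1$.) The product therefore has mean $1$, which proves (a).

For $x\in\{\pm1\}^d$ we have $\Phi(x)-Ax=A(W-I_d)x+c$ and $\mathbb E[c\mid W]=0$. So (b) follows from (a) and Jensen's inequality. The left side of (b) is convex in $x$, so the bound extends to the whole cube. ∎

It remains to keep $Q\preceq I_k$ with certainty while most of the weights reach zero.

### 4.3 ESF-Select: Exact Sparse Feature Selection

The algorithm in Table 1 maintains a positive definite matrix $M_j$ of unspent noise. It stops each Brownian motion before that matrix can become singular.

| Algorithm: ESF-Select |
|---|
| **Input:** $A$, an admissible $p$, and $\gamma\in(0,1)$. |
| 1: Set $M_0=\gamma I_k$ and $s_j=1/p_j-1$. |
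| 2: For $j=1,\dots,d$, perform steps 3–5. |
| 3: Set $\ell_j=a_j^TM_{j-1}^{-1}a_j$, $\ h_j=1+(1-\gamma)^2s_j$, and $t_j=\gamma/\ell_j$ (with $\gamma/0=\infty$). |
| 4: Draw $(\tau_j,w_j,\psi_j)\sim\mathrm{Br}(h_j,t_j)$. |
| 5: Set $M_j=M_{j-1}+\big((1-\gamma)s_j-\tau_j\big)a_ja_j^T$. |
| 6: **Return** $S$, $W$ and $\Phi$ as defined in Section 4.2. |

Table 1: Exact sparse features on the cube.

*Proof of Theorem 1.* Since $\tau_j\ell_j\le\gamma$, we have $M_j\succeq(1-\gamma)M_{j-1}$. Hence every $M_j$ is positive definite. By admissibility,
$$Q=\gamma I_k+(1-\gamma)\sum_js_ja_ja_j^T-M_d\preceq I_k .$$
Lemma 7(a) shows that $(S,\Phi)$ is an emulator, and Lemma 6(a) gives the affine form on $\{\pm1\}^d$.

To bound $\mathbb E|S|$, let $\alpha=(1-\gamma)s_j$. The Sherman–Morrison formula gives
$$M_j^{-1}=M_{j-1}^{-1}+\omega\,M_{j-1}^{-1}a_ja_j^TM_{j-1}^{-1},$$
where
$$\omega=\frac{\tau_j-\alpha}{1+(\alpha-\tau_j)\ell_j}=\frac1{1+\alpha\ell_j}\left(\frac{\tau_j}{1+\alpha\ell_j-\tau_j\ell_j}-\alpha\right)\le\frac1{1+\alpha\ell_j}\left(\frac{\tau_j}{1-\gamma}-\alpha\right).$$
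Given the earlier draws, $\tau_j$ has mean at most $h_j-1=(1-\gamma)\alpha$. So $\omega$ has nonpositive conditional mean. It follows that $\mathbb EM_j^{-1}\preceq M_0^{-1}=I_k/\gamma$ for all $j$, and therefore $\mathbb E\ell_j\le\|a_j\|^2/\gamma$.

Now use Lemma 6(b), the bound $h_j\ge(1-\gamma)^2/p_j$, and the concavity of $\ell\mapsto G(\sqrt{\ell/\gamma})$ and of $G$:
$$\Pr(j\in S)\le\frac1{h_j}+\mathbb E\,G\big(\sqrt{\ell_j/\gamma}\big)\le\frac{p_j}{(1-\gamma)^2}+G\Big(\frac{\|a_j\|}\gamma\Big)\le\frac{p_j}{(1-\gamma)^2}+\frac{G(\|a_j\|)}{\gamma}.$$
Summing over $j$ completes the proof. ∎

Each update of $M_j^{-1}$ takes $O(k^2)$ operations, and drawing $c$ takes $O(k^3)$.

We will use one special case repeatedly. Let $A=V^T\operatorname{diag}(b)/\sqrt\nu$. Because $\sum_jv_jv_j^T=I_k$, and by Cauchy–Schwarz,
$$p_j\ge\min\{1,b_j^2/\nu\}\text{ for all }j\ \Longrightarrow\ p\text{ is admissible},\qquad \mathsf{Inf}(A)\le\sqrt{kT/\nu}.\tag{2}$$

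### 4.4 PSF-Select: PCA Sparse Feature Selection

Points of $\mathcal X$ are unbounded, so we first subtract a pilot estimate of their low-rank part. We discard all coordinates with $v_j=0$, since they play no role. Three published results are needed.

- **Dual-set sparsification** [4]. For $k<r\le d$ and any matrix $C$ with $d$ columns, one can find in polynomial time a nonnegative diagonal matrix $D$ with at most $r$ nonzero entries such that $\sigma_k(DV)\ge1-\sqrt{k/r}$ and $\|CD\|_F\le\|C\|_F$.
- **Matrix Freedman inequality** [21]. Let $Y_j$ be symmetric $k\times k$ martingale differences with $\|Y_j\|\le\varrho$ and $\sum_j\mathbb E[Y_j^2\mid\text{past}]\preceq\varrho I_k$. Then $\Pr(\|\sum_jY_j\|\ge t)\le2k\exp(-t^2/(2\varrho+2\varrho t/3))$.
- **Gaussian concentration** [12]. If $f$ is $1$-Lipschitz and $f(g)$ has median $0$, then $\Pr(f(g)>t)\le e^{-t^2/2}$ for $t\ge0$.

**Lemma 8** (Pilot). *For every $\Lambda>0$, one can draw in expected polynomial time a matrix $L\in\mathbb R^{k\times d}$ with an expected $O(T/\Lambda+k\ln^2(2k))$ nonzero columns and the following property. For every $x\in\mathcal X$ and every nonnegative, even, convex function $H$,*
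$$\mathbb EH(Lx-V^Tx)\le2\,\mathbb EH(\sqrt\Lambda\,g).$$

*Proof.* Write $x=Vz+e$ with $z=V^Tx$, so that $V^Te=0$ and $|e_j|\le b_j$. If $4k>d$ or $T/\Lambda>d$, take $L=V^T$. Otherwise, apply dual-set sparsification with $r=4k$ and $C=\operatorname{diag}(b)$, and set $L_*=(DV)^+D$. Then
$$\|L_*x-z\|\le2\|De\|\le2\sqrt T .$$

*Refinement weights.* Let $J\ge0$ be the least integer with $4^J\ge8T/\Lambda$, and let $\Lambda_q=4^{q-2}\Lambda$. Independently for $q=1,\dots,J$, obtain $W_q$ from ESF-Select with $\gamma=1/2$ and
$$A=V^T\operatorname{diag}(b)/\sqrt{\Lambda_q},\qquad p_j=\min\{1,\ b_j^2/\Lambda_q+70\ln(2k)\|v_j\|^2\}.$$
Put $N_q=I_k-V^TW_qV=\sum_j(1-w_j)v_jv_j^T$.

The terms with $p_j=1$ vanish. For the other terms, Lemma 6(b) and $h_j\le1/p_j$ bound both $|w_j-1|$ and the conditional variance of $w_j$ by $1/p_j$. Freedman's inequality with $\varrho=1/(70\ln(2k))$ then gives $\Pr(\|N_q\|>1/4)\le1/2$.

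Redraw each $W_q$ until $\|N_q\|\le1/4$. This at most doubles the expectation of any nonnegative function of $W_q$.

*The estimator.* Set $L_{J+1}=L_*$, and for $q=J,\dots,1$ let
$$L_q=L_{q+1}+V^TW_q(I_d-VL_{q+1}).$$
Take $L=L_1$. Its nonzero columns lie in the supports of $D$ and the $W_q$. By Theorem 1 and (2), their expected number is $O(k+T/\Lambda+Jk\ln(2k))$. This gives the stated bound, because $K\ln(2+y)\le K\ln(2+K)+y$ for $K=k\ln(2k)$ and $y=T/\Lambda$.

*The error.* Let $\xi_q=V^TW_qe=V^T(W_q-I_d)e$. Then $L_qx-z=\xi_q+N_q(L_{q+1}x-z)$. With $\Pi_q=N_1\cdots N_{q-1}$, we obtain the convex combination
$$Lx-z=\sum_{q=1}^J2^{-q}\big(2^q\Pi_q\xi_q\big)+2^{-J}y,\qquad y=2^J\Pi_{J+1}(L_*x-z).$$
It suffices to bound the expectation of $H$ at each of these $J+1$ vectors.

The matrix $\Pi_q$ is independent of $\xi_q$, and $\|2^q\sqrt{\Lambda_q}\,\Pi_q\|\le\sqrt\Lambda$. Lemma 7(b) therefore gives
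$$\mathbb EH(2^q\Pi_q\xi_q)\le2\,\mathbb EH\big(2^q\sqrt{\Lambda_q}\,\Pi_qg\big)\le2\,\mathbb EH(\sqrt\Lambda g).$$
In the second step we add independent centered Gaussian noise and apply Jensen's inequality.

Finally, $\|y\|\le2^{1-J}\sqrt T\le\sqrt{2\Lambda/\pi}$. Write $y=\|y\|\theta$ with $\|\theta\|=1$. An even convex function is nondecreasing along rays, so
$$H(y)\le H\big(\sqrt{2\Lambda/\pi}\,\theta\big)=H\big(\mathbb E_g[\sqrt\Lambda\,g\operatorname{sign}(\theta^Tg)]\big)\le\mathbb EH(\sqrt\Lambda g).\qquad∎$$

| Algorithm: PSF-Select |
|---|
| **Input:** $V$, $b$, parameters $\nu,\Lambda,\kappa>0$, and $\gamma_0\in(0,1)$. |
| 1: Draw $L$ from Lemma 8, and set $b'_j=b_j+\kappa\lVert v_j\rVert$. |
| 2: Run ESF-Select on $V^T\operatorname{diag}(b')/\sqrt\nu$, with $p_j=\min\{1,b_j'^2/\nu\}$ and $\gamma_0$, to get $(S',\Phi')$. |
| 3: Let $S$ be the union of $S'$ and the indices of the nonzero columns of $L$. |
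| 4: For a point $x$, let $\rho=x-VLx$, and let $\bar\rho_j$ be $\rho_j$ clipped to $[-b'_j,b'_j]$. |
| 5: **Return** $S$ and $\Phi_0(x)=Lx+\sqrt\nu\,\Phi'\big((\bar\rho_j/b'_j)_j\big)$. |

Table 2: Sparse features for data with bounded PCA residuals.

The map $\Phi_0$ in Table 2 depends only on the coordinates in $S$. Since $V^T\rho=V^Tx-Lx$, Theorem 1 shows that, conditionally on $L$,
$$\Phi_0(x)\sim N(V^Tx+\eta,\ \nu I_k),\qquad \eta=V^T(\bar\rho-\rho).\tag{3}$$
For $x\in\mathcal X$, put $u=Lx-V^Tx$. Then $\rho=e-Vu$, so
$$|\bar\rho_j-\rho_j|\le\big(|v_j^Tu|-\kappa\|v_j\|\big)_+ .\tag{4}$$
Let $T'=\sum_jb_j'^2\le(\sqrt T+\kappa\sqrt k)^2$. By (2) and the AM–GM inequality,
$$\mathbb E|S'|\le\Big(\frac1{(1-\gamma_0)^2}+\gamma_0\Big)\frac{T'}{\nu}+\frac{k}{4\gamma_0^3}.\tag{5}$$

*Proof of Theorem 3(b).* Choose
$$\nu=\lambda,\qquad\gamma_0=\gamma/10,\qquad\kappa=\gamma_0\sqrt{T/k},\qquad\Lambda=\frac{\kappa^2}{2\ln(4d/\delta)}.$$
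Let $\mathcal P=\{x:|(x-VLx)_j|\le b'_j\text{ for all }j\}$. No clipping occurs on $\mathcal P$, so $\Phi_0$ is exact there by (3).

For a unit vector $\theta$, apply Lemma 8 with $H(u)=\cosh(\kappa\,\theta^Tu/\Lambda)$. Markov's inequality gives
$$\Pr(|\theta^Tu|>\kappa)\le4e^{-\kappa^2/(2\Lambda)}=\delta/d .$$
A union bound over $\theta=v_j/\|v_j\|$, together with (4), shows that $\Pr(x\notin\mathcal P)\le\delta$.

The pilot uses an expected $O(\gamma^{-2}k\ln(4d/\delta)+k\ln^2(2k))$ columns. Since $T'\le(1+\gamma_0)^2T$, the bound (5) is at most $(1+\gamma)T/\lambda+O(k/\gamma^3)$.

Given $n$ points, take $\delta=1/(2n)$ and redraw $L$ until all of them lie in $\mathcal P$. This at most doubles the expected size of the pilot and leaves (5) unchanged. ∎

To be exact on all of $\mathcal X$, we must cancel the effect of clipping, which may occur on coordinates that are never read. We show that the output density is pointwise at most slightly larger than the target density. A rare branch that reads everything can then supply the difference.

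*Proof of Theorem 3(a).* Run PSF-Select with
$$\nu=\lambda/2,\qquad\Lambda=\nu/8,\qquad\kappa^2=4\nu\ln(4d),\qquad\gamma_0=1/2.$$
By Lemma 8 and (5), it uses an expected $O(T/\lambda+k\ln^2(2k)+k\ln(4d))$ columns.

Let $\kappa_j=\kappa\|v_j\|$ and $K=\{\zeta:|v_j^T\zeta|\le\kappa_j\text{ for all }j\}$. Independently draw $\zeta\sim N(0,\nu I_k)$ and a coin that shows heads with probability $1/(4d)$. If the coin shows tails and $\zeta\in K$, output $\Phi_0(x)+\zeta$. We call this the main branch. Otherwise, read all coordinates. Since $\Pr(\zeta\notin K)\le2de^{-\kappa^2/(2\nu)}=1/(8d)$, the second branch adds less than $1$ to $\mathbb E|S|$.

Let $\varphi$ be the density of $N(0,\nu I_k)$. On the main branch, the total shift $\eta+\zeta$ has the sub-probability density
$$q_x(y)=\Big(1-\frac1{4d}\Big)\,\mathbb E_L\big[\varphi(y-\eta)\,\mathbf 1_K(y-\eta)\big].$$
We claim that $q_x\le\varphi$ everywhere.

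Define
$$f(u)=\Big(\sum_j\big(|v_j^Tu|-\kappa_j/2\big)_+^2\Big)^{1/2}.$$
This is the distance from $Vu$ to a symmetric box, so $f$ is even, convex and $1$-Lipschitz. For $\zeta\in K$, inequality (4) and $\|\eta\|\le\|\bar\rho-\rho\|$ give
$$2\zeta^T\eta+\|\eta\|^2\le\sum_j\big(2\kappa_j|\bar\rho_j-\rho_j|+|\bar\rho_j-\rho_j|^2\big)\le\sum_j\big((v_j^Tu)^2-\kappa_j^2\big)_+\le2f(u)^2 .$$
The last step uses $s^2-1\le2(s-\frac12)^2$. Hence $\varphi(\zeta)\le\varphi(\zeta+\eta)\,e^{f(u)^2/\nu}$. With $H=e^{f^2/\nu}-1$, this yields
$$q_x(y)\le\Big(1-\frac1{4d}\Big)\big(1+\mathbb EH(u)\big)\,\varphi(y).$$

Let $U=f(\sqrt\Lambda g)$. Then $\Pr(U>0)\le2de^{-\kappa^2/(8\Lambda)}=1/(128d^3)$, so $U$ has median $0$. Integrating the Gaussian concentration bound gives $\mathbb Ee^{U^2/(4\Lambda)}\le2$. Since $2/\nu=1/(4\Lambda)$, Lemma 8 and Cauchy–Schwarz give
$$\mathbb EH(u)\le2\,\mathbb E\big[\mathbf 1_{U>0}\,e^{U^2/\nu}\big]\le2\sqrt{\frac{2}{128d^3}}\le\frac1{4d}.$$
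This proves the claim.

The mass of $\varphi-q_x$ equals the probability of the second branch. On that branch $x$ is known, so we draw $y$ with density proportional to $\varphi-q_x$ and output $V^Tx+y+\sqrt\nu g$. Over the two branches together, the shift has density $\varphi$. By (3), the output has law $N(V^Tx,2\nu I_k)=N(V^Tx,\lambda I_k)$. ∎

## 5 Lower bounds

We use one observation throughout. Suppose $x$ and $x'$ differ only on a set $E$. With the same internal randomness, a scheme behaves identically on them until it reads a coordinate in $E$. Hence
$$\Pr(\text{the scheme reads a coordinate in }E\text{ on input }x)\ \ge\ d_{TV}(\text{output at }x,\ \text{output at }x').\tag{6}$$

*Proof of Theorem 2.* (a) Let $x$ be uniform on $\{\pm1\}^d$, let $\chi_j$ indicate that coordinate $j$ is read, and let $\pi_j=\mathbb E\chi_j$. Flipping $x_j$ moves $Ax$ by $\pm2a_j$, so (6) gives $\pi_j\ge G(\|a_j\|)$. Thus $\sum_j\pi_j\ge\mathsf{Inf}(A)$, and $\pi_j>0$ whenever $a_j\ne0$.

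The variables $x_j\chi_j$ have second moments $\pi_j$ and are orthogonal. To see the orthogonality, consider the event that $i$ is read and $j$ is read later. It is invariant under flipping $x_j$, so $x_ix_j$ has mean zero on it. The same holds with $i$ and $j$ exchanged.

Fix $\theta\in\mathbb R^k$. The variable $(1-\chi_j)\theta^TZ$ is also invariant under flipping $x_j$, so
$$\mathbb E[\theta^TZ\cdot x_j\chi_j]=\mathbb E[\theta^TZ\cdot x_j]=\theta^Ta_j .$$
Bessel's inequality now gives
$$\sum_{j:a_j\ne0}\frac{(\theta^Ta_j)^2}{\pi_j}\le\mathbb E(\theta^TZ)^2=\|\theta\|^2+\sum_j(\theta^Ta_j)^2 .$$
So $\pi$ is admissible on the nonzero columns, and $\sum_j\pi_j\ge\mathsf{Var}(A)$.

(b) Allow outputs in the one-point compactification of $\mathbb R^k$. A deterministic scheme on $\{\pm1\}^d$ is one of finitely many decision trees, with an output at each leaf. These schemes form a compact metric space, on which the cost and the outputs are continuous. Randomized schemes are probability measures on this space.

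The families of output laws $(P_x)_{x\in\{\pm1\}^d}$ attainable at cost at most $r$ therefore form a convex, weak-$*$ compact set. By (a), the family $(N(Ax,I_k))_x$ lies outside it. The Hahn–Banach theorem strictly separates the two by a functional $2^{-d}\sum_x\int\ell(x,z)\,dP_x(z)$, with each $\ell(x,\cdot)$ continuous and bounded. ∎

*Proof of Proposition 5.* (a) The set $\mathcal X$ contains $0$ and every multiple of a block indicator. By (6), on input $0$ the scheme reads from every block almost surely, which takes $k$ reads.

The set $\mathcal X$ also contains the cube $[-\beta,\beta]^d$ with $\beta=\frac12\sqrt{T/d}$. For $A=\beta V^T/\sqrt\lambda$, admissibility says that the average of $1/p_j$ over each block is at most $1+\lambda/\beta^2$. By the AM–HM inequality,
$$\mathsf{Var}(A)\ge\frac{d\beta^2}{\beta^2+\lambda}\ge\frac{T}{5\lambda}.$$
Now apply Theorem 2(a).

(b) Rescale so that $\lambda=1$. Put $\vartheta=\sqrt{k/T}$ and $\beta=\sqrt{T/d}/(1+2\vartheta)$. Under $P_0$, let the coordinates be independent and uniform on $\{\pm\beta\}$. Under $P_i$, bias the coordinates in block $i$ to have mean $\vartheta\beta$.

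By Hoeffding's inequality, under each of these laws all block averages have magnitude at most $2\vartheta\beta$, except with probability at most $2ke^{-kT/2}$. When they do, $x\in\mathcal X$. The exceptional inputs, to which we extend the scheme arbitrarily, contribute $o(1)$ expected reads.

The variable $(V^Tx)_i$ has variance $o(1)$. Its mean is $0$ under $P_0$ and $1-o(1)$ under $P_i$. So the law of $Z_i$ tends to $N(0,1)$ under $P_0$ and to $N(1,1)$ under $P_i$.

Let $n_i$ count the reads in block $i$. By the chain rule, the Kullback–Leibler divergence between the two transcripts is $-\frac12\ln(1-\vartheta^2)\,\mathbb E_0n_i$. By data processing and lower semicontinuity, it is at least $\frac12-o(1)$. Hence $\mathbb E_0n_i\ge(1-o(1))T/k$, and we sum over $i$.

(c) Let the rows of $X$ be the $d$ standard basis vectors, the zero vector, and the $k$ rows of $\sqrt{d-1}\,V^T$. Then $X^TX=I_d+(d-1)VV^T$. So $\sigma_k^2(X)=d$, $\ \Delta_k^2=(d-k)/d$, and $\lambda\le1$.

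Compare the zero row with the $j$-th basis vector. By (6), on the zero row coordinate $j$ is read with probability at least
$$G\big(\tfrac12\sqrt{k/d}\big)\ge G(\tfrac12)\sqrt{k/d}\ge\tfrac13\sqrt{k/d}.$$
Summing over $j$ completes the proof. ∎

## 6 Discussion

On a box, matching noisy dense features in every prediction problem costs, up to a constant, the sum of two quantities: the cost of controlling the variance and the total influence of the coordinates. The authors of [5] suggested that looking at the targets might give much better features. This can happen for a particular target. Theorem 2(b) shows that, in the worst case over losses, it saves at most a factor $5.25$ for any feature matrix on the cube.

Our sparsity bounds hold in expectation. When one draw is shared by all rows, each row has the exact law, but the errors of different rows are dependent. We do not know whether the logarithms in Theorem 3 are necessary. We also leave open whether a single efficient algorithm can be exact on all of $\mathcal X$ with leading constant $1$.
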